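# Which normalizations can be done online?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of online linear prediction when the features are distorted by an unknown element of a known matrix group. For every subgroup of $GL_d(\mathbb R)$ the regret has order $\sqrt T$, $\sqrt{T\log\log\kappa}$ or $\sqrt{T\log\kappa}$, capped at $T$, where $\kappa$ bounds the distortion. An eigenvalue condition decides which rate holds. If the overall scale is also unknown, blockwise rescaling and rotation is essentially the only distortion that can be undone at a cost independent of its size.

## 1 Introduction

Features are seldom recorded in the coordinates best suited to learning. A sensor may have an unknown gain, two channels may leak into each other, or a signal may pass through an unknown filter. In each case the possible distortions form a group of matrices. A batch learner can inspect the data, choose the group element that normalizes it, and then train. An online learner must predict while it is still discovering that element.

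Ross, Mineiro and Langford (2013) studied unknown units, that is, the diagonal group. Their adversary commits to a hidden normalization that is revealed only through the data. Their learner tracks the largest scale seen so far and squashes its weights whenever that scale grows. We use this adversary and this update to answer a different question: **for which groups can normalization be done online, and what does it cost for the others?**

### 1.1 Adversarial Changes of Coordinates

Two cases are well understood. For unknown units, regret of order $\sqrt T$, up to logarithmic factors, is attainable however extreme the units are (Orabona et al., 2015; Kotłowski, 2017; Kempka et al., 2019). For arbitrary invertible maps, Kotłowski (2017) proved that no meaningful bound holds in terms of the invariant norm of the comparator. Guarantees for that case, or for combined scale and rotation invariance, carry logarithmic terms depending on the data (Luo et al., 2016; Kotłowski, 2017; Cutkosky, 2020; Mhammedi and Koolen, 2020).

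A related divide appears for unconstrained least squares. Answering a question of Gaillard et al. (2019), Chen et al. (2026) show that regret uniform over features and comparators can be sublinear only in dimension one.

These results leave open where the boundary lies. A one-parameter group can already be hard. Let
$$M_\theta(x_1,x_2)=(x_1-\theta x_2,\;x_2),$$
and suppose $\theta$ is known to lie within $\rho\ge1$ of $\theta_0$. The input $x=(\theta_0,1)/(2\rho)$ satisfies $\|M_\theta x\|\le1$ for every such $\theta$. The first coordinate of $M_\theta x$ is at least $1/6$ on the left third of the interval and at most $-1/6$ on the right third. As with learning a threshold (Littlestone, 1988), the adversary can force order $\log\rho$ errors.

Containing a shear is not the right criterion, however. The matrices $e^{\theta}M_\theta$ are not diagonalizable for $\theta\ne0$, yet they can be normalized at no cost in the rate. Some discrete groups consisting entirely of diagonalizable matrices are as hard as $GL_d$. There is also a third rate between these two.

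### 1.2 Contributions

We give matching upper and lower bounds for every subgroup of $GL_d(\mathbb R)$, for both the absolute and the squared loss. The group need not be closed, connected or finitely generated. The bounds are tight in $T$ and $\kappa$, with constants depending on the group.

We deduce that unknown centering never changes the rate. We also identify the groups that admit an invariant martingale inequality.

The upper bounds extend the squashing step of Ross et al. and use standard aggregation. Most of the work is in the lower bounds, which show that no learner is free of $\kappa$ when squashing does not apply.

## 2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms. Throughout, $G$ is a subgroup of $GL_d(\mathbb R)$ and
$$G_\kappa=\{M\in G:\|M\|\le\kappa,\ \|M^{-1}\|\le\kappa\},\qquad G_\infty=G.$$
The positive constants $c,C$, and those in asymptotic notation, depend only on $G$ and may change between occurrences.

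Let $G^\circ$ be the identity component of $G$ in the Zariski topology, and let $H$ be the commutator subgroup of $G^\circ$. The subgroup $G^\circ$ is normal of finite index, and it equals $G$ for a connected Lie group. Both $G^\circ$ and $H$ are Zariski connected. Consequently they have no proper closed subgroup of finite index, and their nonempty open subsets are dense (Borel, 1991, Ch. I; Wehrfritz, 1973, Ch. 5).

## 3 The algorithm

Suppose $\mathbb R^d=V_1\oplus\dots\oplus V_q$ is an orthogonal decomposition. Suppose also that each block carries a matrix $B_i$ with $\langle B_iv,v\rangle\ge\frac12\|v\|^2$. Then
$$\|e^{-rB_i}\|\le e^{-r/2}\qquad(r\ge0),\tag{1}$$
so $e^{-sB_i}$ acts as a change of units on $V_i$. Write $x_{t,i}$ for the component of $x_t$ in $V_i$.

> **Algorithm 1** (radius $D$, learning rate $\eta$)
>
> 1. Set $w_1=0$.
> 2. For each round $t$:
>
>    (a) For each $i$, let $s_{t,i}$ be the least $s$ with $\|e^{-sB_i}x_{\tau,i}\|\le1$ for all $\tau\le t$. Put $z_{t,i}=e^{-s_{t,i}B_i}x_{t,i}$. If the block has been zero so far, put $s_{t,i}=-\infty$ and $z_{t,i}=0$.
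>
>    (b) Predict $\hat y_t=\langle w_t,z_t\rangle$, and let $\ell'_t$ be a subgradient of the loss at $\hat y_t$.
>
>    (c) Let $w_{t+1}$ be the projection of $w_t-\eta\ell'_tz_t$ onto the ball of radius $D$.

By (1), $s_{t,i}$ is a running maximum. The weights are held in normalized coordinates, so raising $s_{t,i}$ shrinks the weights applied to the raw features. For one-dimensional blocks with $B_i=1$, they are multiplied by the old scale divided by the new one. This is the squashing step of the NAG algorithm of Ross et al.

## 4 The Group Adversary Setting

The learner knows $G$, $\kappa$ and $T$.

1. The adversary fixes a hidden matrix $M\in G_\kappa$.
2. In round $t$ it presents $x_t$ with $\|Mx_t\|\le1$. The learner predicts $\hat y_t$ and then sees a label $y_t\in[-1,1]$.

### 4.1 Competing against a Normalized Predictor

The regret is
$$\sum_{t=1}^T\ell(\hat y_t,y_t)-\min_{\|u\|\le1}\sum_{t=1}^T\ell(\langle u,Mx_t\rangle,y_t).$$
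Let $R^{\rm abs}_T(G,\kappa)$ and $R^{\rm sq}_T(G,\kappa)$ be its minimax values for the losses $|\hat y-y|$ and $(\hat y-y)^2$. It suffices to consider deterministic learners, since by convexity a random prediction can be replaced by its mean.

Our upper bounds for the absolute loss hold for every convex 1-Lipschitz loss. They also hold with any constant in place of the bound on $\|u\|$. The same change of radius is allowed for the squared loss, provided the comparator's predictions stay in $[-1,1]$.

## 5 Analysis

We first state the classification and then the lemmas behind it. All proofs are in the appendix.

### 5.1 Three Types of Group

For $A\ge1$, call a matrix $g$ *$A$-moderate* on a $g$-invariant subspace $E$ if all complex eigenvalues of $g|_E$ have modulus in $[1/A,A]$. Consider two conditions.

- **(P)** For every $A$, the elements of $G^\circ$ that are $A$-moderate on $\mathbb R^d$ form a bounded set.
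- **(L)** For every $A$, the norm $\|g|_E\|$ is bounded over all $g\in G^\circ$ and all subspaces $E$ on which $g$ is $A$-moderate.

Clearly (L) implies (P). This gives three types.

| Type | Condition | $\Lambda(\kappa)$ |
|---|---|---|
| I | (L) holds | $1$ |
| II | (P) holds and (L) fails | $\log\log\kappa$ |
| III | (P) fails | $\log\kappa$ |

**Theorem 1.** *For every subgroup $G$ of $GL_d(\mathbb R)$, all $T\ge2$ and all $16\le\kappa\le\infty$,*
$$R_T^{\rm abs}(G,\kappa)=\Theta\Big(\min\big\{T,\sqrt{T\Lambda(\kappa)}\big\}\Big),\qquad R_T^{\rm sq}(G,\kappa)=\Theta\big(\min\{T,\ \log T+\Lambda(\kappa)\}\big).$$

### 5.2 Upper Bounds

In the learner's current units a fixed comparator appears to move. It travels along a curve of bounded length, however often the scales change.

**Lemma 1.** *In the setting of Section 3, suppose $\|e^{-s_iB_i}x_{t,i}\|\le1$ for all $t,i$, and let $\|v\|\le D$ and $\beta=\max_i\|B_i\|$. Against the predictions $\sum_i\langle v_i,e^{-s_iB_i}x_{t,i}\rangle$, Algorithm 1 has regret at most*
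$$\frac{D^2(1+8\beta\sqrt q)}{2\eta}+\frac{\eta qT}{2}$$
*for any convex 1-Lipschitz loss. If these predictions lie in $[-1,1]$, another learner has regret $O(\log T)$ for the squared loss, with a constant depending only on $d,D,\beta$.*

For types II and III it suffices to guess the coordinates up to bounded distortion.

**Lemma 2.** *Suppose there are matrices $M_1,\dots,M_N$ such that every $M\in G_\kappa$ satisfies $\|MM_j^{-1}\|,\|M_jM^{-1}\|\le C$ for some $j$. Then $R_T^{\rm abs}=O(\sqrt{T\log 2N})$ and $R_T^{\rm sq}=O(\log T+\log N)$.*

### 5.3 Lower Bounds

A *hypothesis* is a pair $h=(M,u)$ with $\|u\|\le1$. A point $x$ is *legal* for $h$ if $\|Mx\|\le1$, and then $h(x)=\langle u,Mx\rangle$.

We use the sequential fat-shattering dimension (Rakhlin et al., 2015), restricted to legal points. The empty set has dimension $-1$, and every nonempty set has dimension at least $0$. For $L\ge0$, we have $\dim_\gamma\mathcal H\ge L+1$ if there are $x$ and $s$ for which both
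$$\{h\in\mathcal H: x\text{ legal},\ h(x)\ge s+\gamma\}\quad\text{and}\quad\{h\in\mathcal H: x\text{ legal},\ h(x)\le s-\gamma\}$$
have dimension at least $L$. The dimension of a set of matrices is that of all hypotheses using those matrices.

**Lemma 3.** *If $\dim_\gamma G_\kappa\ge n$ and $1\le n\le T$, then $R_T^{\rm abs}\ge\frac\gamma2\sqrt{nT}$ and $R_T^{\rm sq}\ge\gamma^2n$. Moreover, every group has $R_T^{\rm sq}\ge c\log T$.*

The next lemma extends the example of Section 1.1 to shears whose direction varies. For a subspace $W=U\oplus U'$ and a linear map $\xi:U'\to U$, define
$$\Sigma_\xi(a+b)=a+\xi b+b\qquad(a\in U,\ b\in U').$$

**Lemma 4.** *Fix $W=U\oplus U'$ and a constant $C_0\ge1$. Suppose matrices $M_0,\dots,M_n$ and maps $\xi_0,\dots,\xi_n$ satisfy*
$$\|\xi_{j+1}-\xi_j\|\le C_0,\qquad\|\xi_n-\xi_0\|\ge R,\qquad C_0^{-1}\|\Sigma_{\xi_j}x\|\le\|M_jx\|\le C_0\|\Sigma_{\xi_j}x\|\quad(x\in W).$$
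*Then $\dim_\gamma\{M_0,\dots,M_n\}\ge c\log R-C$, where $\gamma,c,C>0$ depend only on $C_0$ and the decomposition.*

### 5.4 The Structure of the Group

The proof divides according to whether the commutator subgroup $H$ is bounded.

**Lemma 5.** *If $H$ is unbounded, then (P) fails, and there is $\gamma>0$ with $\dim_\gamma G_\kappa\ge c\log\kappa-C$ for all $\kappa\ge1$.*

Such a group need not contain any shear. When shears are unavailable, we form products of group elements that nearly have low rank. The comparator's predictions then reveal information about each successive factor of the product.

**Lemma 6.** *If $H$ is bounded, there is a vector space $\mathcal Y$ of commuting matrices with real eigenvalues, all commuting with $G^\circ$, such that the following hold.*

1. *Each $g\in G^\circ$ equals $k(g)e^{Y(g)}$, where $Y(g)\in\mathcal Y$ and the matrices $k(g)$ form a bounded group. Every point of $\mathcal Y$ is within distance $C$ of some $Y(g)$.*
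2. *Condition (P) holds if and only if $\mathcal Y$ contains no nonzero nilpotent matrix.*
3. *Let $V_1,\dots,V_q$ be the joint generalized eigenspaces of $\mathcal Y$, and let $\lambda_i(Y)$ be the eigenvalue of $Y$ on $V_i$. Condition (L) holds if and only if, for all $i$ and $Y\in\mathcal Y$, $\lambda_i(Y)=0$ implies $Y|_{V_i}=0$.*

Thus in type I each block is governed by its own scale, up to bounded distortion. In type II the scales jointly govern the matrix, but some block is sheared by an amount that its own scale does not determine.

### 5.5 Consequences

Call $G$ *block conformal* if, in some basis, a subgroup of finite index consists of block diagonal matrices whose blocks are positive multiples of orthogonal matrices. The block pattern must be the same for all these matrices.

**Corollary 1.** *With $\kappa=\infty$, sublinear regret is possible exactly for groups of type I. A group containing all positive multiples of the identity is of type I if and only if it is block conformal.*

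**Corollary 2.** *Theorem 1 is unchanged if the adversary also hides an arbitrary center $b\in\mathbb R^d$, so that $Mx_t$ is replaced everywhere by $M(x_t-b)$.*

**Corollary 3.** *Let $\varepsilon_1,\dots,\varepsilon_T$ be independent uniform signs, and let each $x_t$ be a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$. With $0/0=0$,*
$$\sup_{(x_t)}\ \mathbb E\ \sup_{M\in G}\frac{\|M\sum_t\varepsilon_tx_t\|}{\max_t\|Mx_t\|}$$
*is $\Theta(\sqrt T)$ if $G$ is block conformal, and $\Theta(T)$ otherwise.*

## 6 Examples

| Group | Type | Reason |
|---|---|---|
| Rescalings and permutations of features | I | $G^\circ$ is diagonal |
| Invertible cyclic convolutions | I | All elements are normal matrices |
| $\{e^\theta M_\theta\}$ | I | The eigenvalue determines $\theta$ |
| $\{M_\theta\oplus e^\theta\}$ on $\mathbb R^3$ | II | The spectrum determines $\theta$, but the spectrum on the first block does not |
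| Invertible causal convolutions, $d\ge2$ | III | Contains a nontrivial unipotent matrix |
| A cocompact lattice in $SL_2(\mathbb R)$ | III | Has unbounded conjugacy classes |
| $GL_d(\mathbb R)$, $d\ge2$ | III | Contains a shear |

All three types occur among the powers of a single matrix. That group is of type I if the matrix has no nontrivial Jordan block with an eigenvalue of modulus one. Otherwise it is of type III if every eigenvalue has modulus one, and of type II if some eigenvalue does not.

## 7 Summary

Online normalization under a matrix group has exactly three possible rates. When the rate is independent of the size of the distortion, it is attained for Lipschitz losses by finitely many copies of a learner that keeps one running scale per block and squashes its weights.

We have not optimized the dependence on the group or the dimension. The learners for types II and III, and those for the squared loss, aggregate many experts and are not designed for efficiency.

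## 8 Appendix (Proofs)

We use two standard guarantees for exponential weights over $N$ experts (Cesa-Bianchi and Lugosi, 2006, Chs. 2–3). For a convex Lipschitz loss and predictions in a fixed bounded interval, the regret is $O(\sqrt{T\log N})$. For the squared loss with predictions and labels in $[-1,1]$, it is at most $8\log N$.

### 8.1 Proof of Lemma 1

The running scales are nondecreasing and satisfy $s_{t,i}\le s_i$. Define
$$v_{t,i}=e^{-(s_i-s_{t,i})B_i^\top}v_i,$$
with $v_{t,i}=0$ when $s_{t,i}=-\infty$. The comparator predicts $\langle v_t,z_t\rangle$. By (1), $\|v_t\|\le D$ and
$$\sum_t\|v_{t+1}-v_t\|\le\sum_i\int_0^\infty\beta e^{-r/2}\|v_i\|\,dr\le2\beta\sqrt q\,D.$$

We now follow the tracking argument of Zinkevich (2003). Since $\|z_t\|^2\le q$,
$$2\eta\ell'_t\langle z_t,w_t-v_t\rangle\le\|w_t-v_t\|^2-\|w_{t+1}-v_t\|^2+\eta^2q.$$
Replacing $v_t$ by $v_{t+1}$ in the second squared norm changes it by at most $4D\|v_{t+1}-v_t\|$. Summing and using convexity gives the first claim.

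For the squared loss, an expert specifies a point $\hat v$ in a $1/T$-net of the ball of radius $D$. For each block it also specifies a time $t_i\in\{1,\dots,T+1\}$ and a multiple $r_i$ of $1/T$ in $[0,2\log T]$. It predicts
$$\sum_{i:\,t_i\le t}\big\langle\hat v_i,\ e^{-(s_{t_i,i}+r_i)B_i}x_{t,i}\big\rangle,$$
clipped to $[-1,1]$, omitting terms with $s_{t_i,i}=-\infty$. The number of experts is polynomial in $T$.

Take $t_i$ to be the first time with $s_i-s_{t,i}\le2\log T$, or $T+1$ if there is none. Before $t_i$, block $i$ contributes at most $D/T$ to the comparator's prediction, by (1). From $t_i$ onward, a suitable $r_i$ recovers $s_i$ to within $1/T$. Hence one expert is within $O(1/T)$ of the comparator in every round, and exponential weights has regret $O(\log T)$. ∎

### 8.2 Proof of Lemma 2

For the appropriate $j$, the comparator is $\langle v,M_jx_t\rangle$ with $\|v\|\le C$ and $\|M_jx_t\|\le C$. For each $j$, run projected gradient descent on the features $M_jx_t$, and clip its predictions to $[-C^2,C^2]$. The correct copy is unaffected by clipping and has regret $O(\sqrt T)$. Aggregate the $N$ copies.

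For the squared loss, aggregate the predictions $\langle\hat v,M_jx_t\rangle$, clipped to $[-1,1]$, over all $j$ and all $\hat v$ in a $1/T$-net of the ball of radius $C$. ∎

### 8.3 Proof of Lemma 3

The first bound uses the block construction of Ben-David et al. (2009). Play $n$ blocks of $\lfloor T/n\rfloor$ rounds, and fill any remaining rounds with $x=0$, $y=0$. In each block, take the pair $(x,s)$ supplied by the definition of dimension and present $x$ with independent uniform labels $\pm1$. Pass to the upper subset if the label sum $S$ is nonnegative, and to the lower subset otherwise.

At the end some hypothesis $h$ remains. All presented points are legal for it, and $S(h(x)-s)\ge\gamma|S|$ in every block. In these rounds the learner's expected loss is at least $1$, while $h$ loses $1-yh(x)$. Each $s$ is fixed before its block, so $\mathbb E[Ss]=0$. By Khintchine's inequality the expected regret is at least
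$$\gamma n\sqrt{\lfloor T/n\rfloor/2}\ge\tfrac\gamma2\sqrt{nT}.$$

For the squared loss, use one round per level. If $\hat y\le s$, give the label $1$ and pass to the upper subset. Otherwise give $-1$ and pass to the lower subset. Then $|\hat y-y|\ge|h(x)-y|+\gamma$, so each of the $n$ rounds contributes at least $\gamma^2$.

Finally, take $M=I$ and $x_t=e_1$. Draw $\mu$ uniformly from $[-1,1]$, and draw independent labels $\pm1$ with mean $\mu$. In round $t$ the expected excess squared loss over predicting $\mu$ is at least
$$\mathbb E\operatorname{Var}(\mu\mid y_1,\dots,y_{t-1})=\frac{2}{3(t+1)}.$$
Summing over $t$ gives the last claim. ∎

### 8.4 Proof of Lemma 4

Fix bases $(a_i)$ of $U$ and $(b_j)$ of $U'$, and measure maps $U'\to U$ by their largest absolute entry. This changes $C_0$ and $R$ by constant factors. There is a constant $\alpha>0$ such that, for every map $\zeta$ in the sequence and its matrix $M$, the functional
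$$x\mapsto\alpha\cdot(\text{coefficient of }a_i\text{ in }\Sigma_\zeta x)$$
is bounded in absolute value by $\|Mx\|$ on $W$. It therefore agrees on $W$ with a hypothesis $h_{\zeta,i}=(M,u)$.

A *$\rho$-run* is a consecutive part of the sequence that ends at its first point at distance at least $\rho$ from its start. For a run $\pi$ put
$$D_i(\pi)=\dim_\gamma\{h_{\zeta,i}:\zeta\in\pi\},\qquad D(\pi)=\sum_iD_i(\pi),$$
with $\gamma$ chosen below.

Consider a $\rho$-run $\pi$ starting at $\xi$, with $\rho\ge20C_0$. Let $\xi'$ be its first point at distance at least $\rho/2$ from $\xi$. The end of $\pi$ is at distance at least $\rho/2-C_0$ from $\xi'$. So $\pi$ contains $(\rho/20)$-runs $\pi_0$ and $\pi_1$ starting at $\xi$ and $\xi'$, and each stays within $\rho/10$ of its start. Some entry $(i,j)$ of $\xi'-\xi$ has absolute value at least $\rho/2$. That entry separates all of $\pi_0$ from all of $\pi_1$ by a gap of at least $0.3\rho$.

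Let $x=(\alpha'/\rho)\Sigma_\xi^{-1}b_j$. For $\zeta\in\pi$,
$$\Sigma_\zeta x=(\alpha'/\rho)\big((\zeta-\xi)b_j+b_j\big).$$
Here $\rho\ge1$ and $\zeta$ is within $2\rho$ of $\xi$, so a small constant $\alpha'$ makes $x$ legal throughout $\pi$. Also $h_{\zeta,i}(x)=\alpha\alpha'(\zeta-\xi)_{ij}/\rho$. With $\gamma=\alpha\alpha'/10$, it follows that for this $i$,
$$D_i(\pi)\ge1+\min\{D_i(\pi_0),D_i(\pi_1)\}.$$

We finish as in the Ramsey lemma for trees of Alon et al. (2019). For every index $i'$, monotonicity gives $D_{i'}(\pi)\ge\max\{D_{i'}(\pi_0),D_{i'}(\pi_1)\}$. If the two subruns have different vectors of dimensions, this alone yields
$$D(\pi)\ge1+\min\{D(\pi_0),D(\pi_1)\}.$$
If the vectors are equal, the preceding display supplies the extra unit. Starting from an $R$-run and iterating, we find an $i$ with $D_i\ge(\log_{20}(R/C_0)-1)/d$. ∎

### 8.5 Proof of Lemma 5

We begin with three observations.

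**Determinants.** Let $F_0$ be a composition factor of $\mathbb R^d$ under $G^\circ$. Commutators have determinant one on $F_0$. By Clifford's theorem, $F_0$ is a direct sum of irreducible $H$-modules, and $G^\circ$ permutes its isotypic components. Their stabilizers are closed of finite index, so they equal $G^\circ$. Hence there is only one isotypic component. By the Jordan–Hölder theorem, every element of $H$ therefore has determinant $\pm1$ on every composition factor under $H$.

**Condition (P) forces $H$ to be bounded.** Assume (P). Suppose $h\in H$ has an eigenvalue of modulus different from one on some $F_0$. Its determinant there is one, so
$$F^-=\{v\in F_0:h^nv\to0\}$$
is nonzero and proper. For $g\in G^\circ$, the matrices $h^ngh^{-n}$ share the eigenvalues of $g$ and so are bounded. Thus $h^ngv=(h^ngh^{-n})h^nv\to0$ for $v\in F^-$. This makes $F^-$ invariant under $G^\circ$, a contradiction. So all elements of $H$ are 1-moderate, and (P) makes $H$ bounded. This proves the first assertion of the lemma.

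**Polynomial growth.** Suppose $H$ is bounded on every composition factor of an invariant subspace $U$. In a suitable basis it is block triangular on $U$ with orthogonal diagonal blocks. Expand a product into diagonal and strictly triangular parts. Terms with $d$ or more strictly triangular factors vanish. Therefore every word $S$ of length $n$ in a fixed finite subset of $H$ satisfies
$$\|S^{\pm1}|_U\|\le C(n+1)^d.\tag{2}$$

Now fix a composition series for $H$. There are two cases.

#### Case A: $H$ is bounded on every composition factor

Let $W$ be the first term of the series on which $H$ is unbounded. Let $U$ be the preceding term and $U'$ a complement of $U$ in $W$. For suitable inner products on $U$ and $U'$,
$$h|_W=(k_h\oplus k'_h)\Sigma_{\xi(h)}$$
with $k_h,k'_h$ orthogonal. The formula $\zeta\cdot h=k_h^{-1}\zeta k'_h+\xi(h)$ defines a right action of $H$ by isometries of the Frobenius norm, and $\xi(h)=0\cdot h$.

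The orbit of $0$ is unbounded, so there is no common fixed point. Fixed sets are affine subspaces, so some finite set $\mathcal A\subset H$ already has none. The nonnegative quadratic $\sum_{a\in\mathcal A}\|\zeta\cdot a-\zeta\|_F^2$ attains its infimum. Hence there is $\epsilon>0$ such that every point is moved at least $\epsilon$ by some $a\in\mathcal A$.

We use a circumradius argument of the kind found in Breuillard and Fujiwara (2021). Let $O_n$ be the set of images of $0$ under words of length at most $n$ in $\mathcal A$. Let $r_n$ and $z_n$ be its circumradius and circumcenter. Any ball centered at $z$ and containing $O_n$ has squared radius at least $r_n^2+\|z-z_n\|_F^2$.

Choose $a\in\mathcal A$ moving $z_n$ by at least $\epsilon$. The set $O_{n+1}$ contains both $O_n$ and $O_n\cdot a$, and one of their circumcenters is at least $\epsilon/2$ from $z_{n+1}$. Thus $r_{n+1}^2\ge r_n^2+\epsilon^2/4$.

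So for every $R\ge1$ some word $a_n\cdots a_1$, with $n=O(R^2)$, has $\|\xi(a_n\cdots a_1)\|\ge R$. Put $M_j=a_j\cdots a_1$. Then
$$\|\xi(M_j)-\xi(M_{j-1})\|_F=\|\xi(a_j)\cdot M_{j-1}-0\cdot M_{j-1}\|_F=\|\xi(a_j)\|_F\le C,$$
so Lemma 4 applies. By (2) on all of $\mathbb R^d$, these matrices lie in $G_\kappa$ once $\kappa\ge CR^{2d}$. This gives dimension at least $c\log\kappa-C$.

#### Case B: $H$ is unbounded on some composition factor

Let $F=W/U$ be the first such factor, identified with $W\cap U^\perp$. Then (2) holds on $U$. A bar denotes the induced map on $F$. Steps 1 and 2 use the minimal-rank and cone techniques from the theory of proximal linear maps (Abels et al., 1995; Benoist and Quint, 2016).

**Step 1: limits of minimal rank.** Let $\mathcal S$ be the closure of $\{\lambda\bar h:\lambda\in\mathbb R,\ h\in H\}$, which is a semigroup. The group $\bar H$ is unbounded with determinants $\pm1$, so $\mathcal S$ contains a nonzero singular map. Choose a nonzero $p\in\mathcal S$ of minimal rank $r<\dim F$, and let $J$ be its image.

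By compactness, the $r$-th singular value of an element of $\mathcal S$ is at least a constant times its norm. Apply this to $Sp$. The nonzero singular values of $Sp$ and $S|_J$ agree up to factors depending only on $p$. So there is $c_1\in(0,1]$ with
$$\|Sv\|\ge c_1\|S|_J\|\,\|v\|\qquad(S\in\mathcal S,\ v\in J).\tag{3}$$

The set $O=\{h\in H:p\bar hp\ne0\}$ is Zariski open. It is nonempty, since otherwise $\bar HJ$ would span a nonzero invariant subspace of $\ker p$. Thus $O$ is dense in $H$.

The kernels of the maps $p\bar h$, $h\in O$, span $F$. Indeed, if they lay in a proper subspace, then by density so would $\bar h^{-1}\ker p$ for all $h\in H$, contradicting irreducibility. For $h\in O$, minimality also gives $p\bar hp$ rank $r$, so $p\bar h$ is injective on $J$.

We obtain maps $p_1,\dots,p_m\in\mathcal S$ of norm one and image $J$, whose kernels $K_i$ span $F$. Write $\Pi_i$ for the orthogonal projection onto $K_i$. There are $\nu,c_2\in(0,1]$ with
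$$\|p_iv\|\ge\nu\|v\|\quad(v\in J),\qquad\max_i\|\Pi_iy\|\ge c_2\|y\|\quad(y\in F).\tag{4}$$

**Step 2: products.** Choose $a_i\in H$ and nonzero scalars $\mu_i$ such that $b_i=\bar a_i/\mu_i$ satisfies $\|b_i-p_i\|\le\delta$. Here $\delta>0$ is a sufficiently small constant. Comparing determinants shows that $|\mu_i|\to\infty$ as $\delta\to0$.

We claim that every word $S$ in the $b_i$ satisfies
$$\|S\|\le(4/\nu)\|S|_J\|.\tag{5}$$
This holds for the empty word. If it holds for $S$ and $\delta\le\nu^2/8$, then
$$\|(Sb_i)|_J\|\ge\nu\|S|_J\|-\delta\|S\|\ge\tfrac\nu2\|S|_J\|,\qquad\|Sb_i\|\le\|S|_J\|+\delta\|S\|\le2\|S|_J\|.$$
This proves (5). It also shows that a word of length $n$ has norm at least $(\nu/2)^n$.

Put $\tau=c_1\nu/16$ and $\mathcal C=\{z:\operatorname{dist}(z,J)\le\tau\|z\|\}$. For $z\in\mathcal C$, the projection of $z$ onto $J$ has norm at least $\|z\|/2$. So (3) and (5) give, for every word $S$,
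$$\|Sz\|\ge2\tau\|S\|\|z\|-\tau\|S\|\|z\|=\tau\|S\|\|z\|.$$
In particular $\|b_iz\|\ge\tau\|z\|/2$, while $\operatorname{dist}(b_iz,J)\le\delta\|z\|$. Thus each $b_i$ preserves $\mathcal C$ when $\delta\le\tau^2/2$.

For a word $P$, choose a unit $v\in J$ with $\|Pv\|\ge\nu\|P\|/4$. Since $Pv\in\mathcal C$, we get $\|SP\|\ge c_3\|S\|\|P\|$ with $c_3=\tau\nu/4$. Furthermore,
$$\|(Sb_i)|_{K_i}\|\le\delta\|S\|\le(2\delta/c_3)\|Sb_i\|.$$

Now fix $\delta\le c_2c_3^2/16$, small enough for the earlier requirements and for $|\mu_i|\ge4/\nu$. For all words $S,P$ in the original matrices $a_i$, with $|S|$ denoting length, we have
$$\|\bar S\bar P\|\ge c_3\|\bar S\|\|\bar P\|,\qquad\|\bar S\|\ge2^{|S|},\qquad\|(\bar S\bar a_i)|_{K_i}\|\le\frac{2\delta}{c_3}\|\bar S\bar a_i\|.\tag{6}$$

**Step 3: from $F$ to $W$.** Let $S=a_{\omega_n}\cdots a_{\omega_1}$. Its off-diagonal block on $W=U\oplus F$ is a sum of $n$ terms. The $t$-th term applies the first $t-1$ letters on $F$, then the off-diagonal block of letter $t$, and then the last $n-t$ letters on $U$. By (2) and (6), its norm is at most
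$$C(n-t+1)^d\,2^{-(n-t+1)}\|\bar S\|.$$
These coefficients have a bounded sum. Also $\|S|_U\|\le C2^n\le C\|\bar S\|$. Hence
$$\|S|_W\|\le C\|\bar S\|.\tag{7}$$

**Step 4: the inputs.** For $\omega\in\{1,\dots,m\}^n$ put $M_\omega=a_{\omega_n}\cdots a_{\omega_1}$. We have $1\le\|\bar M_\omega\|\le C^n$. So for some $Z$ the set
$$\Omega=\{\omega:Z/2<\|\bar M_\omega\|\le Z\}$$
has at least $m^n/(Cn)$ elements. To each $\omega\in\Omega$ attach the hypothesis $(M_\omega,u_\omega)$, where $u_\omega\in F$ is a unit vector with $\|\bar M_\omega^\top u_\omega\|=\|\bar M_\omega\|$.

Let $(e_j)$ be an orthonormal basis of $F$. For a proper prefix with product $P$, define
$$x_j=\frac{\alpha\|\bar P\|}{Z}\,P^{-1}e_j.$$
If $\omega\in\Omega$ extends this prefix, write $M_\omega=SP$. By (6) and (7),
$$\|M_\omega x_j\|\le\frac{C\alpha\|\bar P\|\|\bar S\|}{Z}\le\frac{C\alpha}{c_3}.$$
Fix $\alpha>0$ small enough that all these points are legal. The predictions of $\omega$ on them form the vector
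$$y(\omega)=\frac{\alpha\|\bar P\|}{Z}\,\bar S^\top u_\omega.$$
Let $i$ be the letter of $\omega$ that follows the prefix. The choice of $u_\omega$ and (6) give
$$\|y(\omega)\|\ge\frac\alpha Z\|\bar M_\omega^\top u_\omega\|>\frac\alpha2,\qquad\|\Pi_iy(\omega)\|\le\frac{2\alpha\delta}{c_3^2}\le\frac{\alpha c_2}8.\tag{8}$$

Set $\gamma=\alpha c_2/(16\sqrt d)$. Suppose a cube of side $4\gamma$ contains some $y(\omega)$. By (4) and (8), there is a letter $i'$ with $\|\Pi_{i'}y\|\ge\alpha c_2/4$ throughout the cube. By (8) again, no word whose prediction vector lies in the cube has next letter $i'$. Thus *each such cube excludes at least one next letter*.

**Step 5: counting.** Cover $[-1,1]^{\dim F}$ by $Q$ disjoint grid cells of side $2\gamma$. We prove a bound of Sauer type. If $\Omega'\subseteq\Omega$ has a common prefix of length $n-k$, and its hypotheses have dimension at most $L$, then
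$$|\Omega'|\le(m-\tfrac12)^k(2Qm)^L.\tag{9}$$
This is immediate if $\Omega'$ is empty or $k=0$.

Otherwise partition $\Omega'$ according to the cell containing $y(\omega)$. Call a cell *heavy* if its part has dimension $L$. Two heavy cells cannot be separated by $2\gamma$ in any coordinate $j$, since $x_j$ would then witness dimension $L+1$. So all heavy cells lie in one cube of side $4\gamma$.

Splitting by the next letter therefore divides the union of the heavy parts into at most $m-1$ sets of dimension at most $L$. The other parts split into at most $Qm$ sets of dimension at most $L-1$. By induction on $k$,
$$|\Omega'|\le(m-\tfrac12)^{k-1}(2Qm)^L\Big(m-1+\frac{Qm}{2Qm}\Big),$$
which is (9).

Apply (9) to $\Omega$ with $k=n$. Since $|\Omega|\ge m^n/(Cn)$, its dimension is at least $cn-C$. On all of $\mathbb R^d$ we have $\|M_\omega^{\pm1}\|\le C^n$, so we may take $n$ proportional to $\log\kappa$. ∎

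### 8.6 Proof of Lemma 6

The real Jordan decomposition writes $g=k(g)e^{Y(g)}$. Here the integer powers of $k(g)$ are bounded, $Y(g)$ has real eigenvalues, and both commute with each other and with every matrix commuting with $g$.

We use the following fact, which is immediate from the Jordan form. If an operator $X$ has real eigenvalues and $e^{nX}v$ is bounded over $n\in\mathbb Z$, then $Xv=0$.

For $g,b\in G^\circ$, the matrices $g^nbg^{-n}$ lie in the bounded set $Hb$. Hence $e^{nY(g)}be^{-nY(g)}$ is bounded. Applying the fact to the operator $X\mapsto Y(g)X-XY(g)$ shows that $Y(g)$ commutes with $b$. It therefore commutes with $Y(b)$ and $k(b)$ as well.

For $g,h\in G^\circ$, the element $(gh)^{-n}g^nh^n$ belongs to $H$ and equals
$$k(gh)^{-n}k(g)^nk(h)^n\,e^{n(Y(g)+Y(h)-Y(gh))}.$$
The exponential is therefore bounded over $n\in\mathbb Z$. Its generator is a sum of commuting matrices with real eigenvalues, so the fact gives $Y(gh)=Y(g)+Y(h)$. Consequently $k$ is also a homomorphism, and the commutator subgroup of $k(G^\circ)$ is $H$.

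The group $k(G^\circ)$ acts on the space of $H$-invariant quadratic forms through commuting operators. Each operator has bounded integer powers. They are therefore simultaneously diagonalizable over $\mathbb C$ with eigenvalues of modulus one, and hence uniformly bounded. Since $H$ is bounded, this space contains a positive definite form. The orbit of that form is bounded, so $k(G^\circ)$ is bounded.

Let $\mathcal Y$ be the span of the additive group $Y(G^\circ)$. That group contains a basis of $\mathcal Y$ and all its integer combinations. This proves part 1.

Each $V_i$ is invariant under $G^\circ$, and the eigenvalues of $g|_{V_i}$ have modulus $e^{\lambda_i(Y(g))}$. For any $Y\in\mathcal Y$, part 1 supplies $g_j\in G^\circ$ with $Y(g_j)=jY+O(1)$. Thus
$$g_j=k_je^{jY},\qquad\|k_j^{\pm1}\|\le C\qquad(j\ge0).\tag{10}$$

If $Y$ is nonzero and nilpotent, the $g_j$ are unbounded and $A$-moderate for a fixed $A$, so (P) fails. If there is no such $Y$, the linear map $(\lambda_1,\dots,\lambda_q)$ is injective on $\mathcal Y$. Moderate eigenvalues then bound $Y(g)$, and hence $g$. This proves part 2.

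If $\lambda_i(Y)=0$ and $Y|_{V_i}\ne0$, the same sequence violates (L) with $E=V_i$. If there is no such pair $(i,Y)$, then $\|Y|_{V_i}\|\le C|\lambda_i(Y)|$ throughout $\mathcal Y$. A subspace on which $g$ is $A$-moderate lies in the sum of those $V_i$ with $|\lambda_i(Y(g))|\le\log A$. On that sum, $g$ is bounded in terms of $A$. This proves part 3. ∎

### 8.7 Proof of Theorem 1

**Upper bounds.** Predicting zero gives regret $O(T)$. For any $G$ and finite $\kappa$, the set $G_\kappa$ contains a $1/(2\kappa)$-net of size at most $(C\kappa^2)^{d^2}$. This net satisfies the hypothesis of Lemma 2, which gives the type III bounds.

For types I and II, Lemma 5 shows that $H$ is bounded, so Lemma 6 applies. Write $M=gf$, with $g\in G^\circ$ and $f$ in a fixed finite set of coset representatives.

For type II, $M\in G_\kappa$ implies $|\lambda_i(Y(g))|\le\log(C\kappa)$ for all $i$. By part 2 of Lemma 6, $\dim\mathcal Y\le d$ and $\|Y(g)\|\le C\log\kappa$. Take a 1-net $(Y_j)$ of this ball. The matrices $e^{Y_j}f$ satisfy Lemma 2 with $N=O((\log\kappa)^d)$.

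For type I, part 3 of Lemma 6 gives $Y|_{V_i}=\lambda_i(Y)B_i$, where $B_i-I$ is nilpotent. If $\lambda_i$ vanishes identically, take $B_i=I$. Therefore
$$M=k\Big(\bigoplus_ie^{-s_iB_i}\Big)f,\qquad\|k^{\pm1}\|\le C.\tag{11}$$
Choose an inner product making the blocks orthogonal and $\|B_i-I\|\le\frac12$, by rescaling a Jordan basis. Increasing every $s_i$ by a constant and absorbing the change into $k$ ensures, by (1), that $\|e^{-s_iB_i}(fx_t)_i\|\le1$.

Lemma 1 now applies to the features $fx_t$ with a constant radius $D$. Run one learner for each $f$, using $\eta=T^{-1/2}$ for a Lipschitz loss, and aggregate them. The regret is $O(\sqrt T)$, or $O(\log T)$ for the squared loss, independently of $\kappa$.

**Lower bounds.** Every $G_\kappa$ has dimension at least one for $\gamma\le1$, using $M=I$, $x=e_1$ and $u=\pm e_1$. By Lemma 3, it remains to show that types II and III satisfy $\dim_\gamma G_\kappa\ge c\Lambda(\kappa)-C$ for a fixed $\gamma>0$.

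If $H$ is unbounded, this is Lemma 5. Otherwise (L) fails, so Lemma 6 gives $Y\in\mathcal Y$ that is nonzero and nilpotent on some $V_i$. In type III we can take $Y$ nilpotent on all of $\mathbb R^d$.

Choose $b$ with $Yb\ne0$ and $Y^2b=0$. On the span of $Yb$ and $b$, the matrix $e^{jY}$ fixes $Yb$ and sends $b$ to $b+jYb$. So the matrices $g_0,\dots,g_n$ in (10) satisfy Lemma 4 and have dimension at least $c\log n-C$.

Their norms and inverse norms are at most $Ce^{Cn}$, and at most $Cn^d$ when $Y$ is nilpotent. We may therefore take $n$ of order $\log\kappa$ in type II, and of order $\kappa^{1/d}$ in type III. The case $\kappa=\infty$ follows by monotonicity. ∎

### 8.8 Proofs of the Corollaries

**Corollary 1.** The first statement is Theorem 1 with $\kappa=\infty$. Suppose $G$ is of type I and contains the positive scalars. They form a connected subgroup and so lie in $G^\circ$. Thus $I\in\mathcal Y$, which forces $B_i=I$ for every $i$. The bounded group $k(G^\circ)$ preserves each $V_i$ and is orthogonal there in a suitable basis. So $G$ is block conformal.

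Conversely, the elements of a block conformal group have the form (11) with $B_i=I$. Its regret is then $O(\sqrt T)$ with $\kappa=\infty$, so it is of type I. ∎

**Corollary 2.** The lower bounds follow by taking $b=0$. For the upper bounds, use the features $\frac13(x_t-x_1,1)$ and the group $\{M\oplus1:M\in G\}$, which has the same type as $G$. These features are legal because $\|M(x_t-x_1)\|\le2$. The weight vector $3\big(u,\langle u,M(x_1-b)\rangle\big)$ has norm at most $3\sqrt2$ and reproduces the comparator's predictions. ∎

**Corollary 3.** Adjoining the positive scalars to $G$ changes neither the ratio nor block conformality, so assume $G$ contains them. The ratio is at most $T$, and $x_t=e_1$ gives expectation $\Omega(\sqrt T)$.

Suppose $G$ is block conformal. Run the learner of Theorem 1 with the absolute loss and labels $\varepsilon_t$. For every $M$ rescaled so that $\max_t\|Mx_t\|=1$, the best comparator loses $T-\|M\sum_t\varepsilon_tx_t\|$. The regret bound holds on every sample path for all such $M$ at once, and the learner's expected loss is at least $T$. Hence the expected supremum is $O(\sqrt T)$.

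Otherwise $G$ is of type II or III, and $\dim_\gamma G=\infty$ for some $\gamma>0$. The first construction in Lemma 3, with $n=T$, gives predictable inputs and a hypothesis $h$, legal on all of them, with $\mathbb E\sum_t\varepsilon_th(x_t)\ge\gamma T$. The supremum of the ratio is at least $\sum_t\varepsilon_th(x_t)$ on every sample path. ∎
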